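\documentclass[a4paper,11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\small

\title{\bf A short proof of the inradius estimates for random projections and rotations of isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Hmadi and Liakopoulos proved polynomial deviation estimates for the inradius of a random projection of an isotropic convex body, and of the convex hull of independent rotations of such bodies.
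We give a short common proof of these estimates, with the same exponents, in all dimensions and without symmetry assumptions.
It combines a barycenter identity with Szarek's volume ratio argument, and needs neither Paouris' deviation inequality nor a dyadic decomposition.
From the Blaschke--Santal\'o inequality alone we obtain a moment bound with explicit dependence on the isotropic constants.
The slicing theorem is used only to replace these by an absolute constant, as it is in the original proof.
We show that this step is unavoidable, since the estimates imply the slicing theorem.
\end{abstract}

\section{Introduction}\label{section:1}

An isotropic convex body $K\subseteq\R^n$ has the volume of a Euclidean ball of radius about $\sqrt n$, but its inradius $r(K)$ may be of constant order, as it is for the cube.
The directions responsible for this are rare.
A random projection of proportional codimension misses them, and a second, randomly rotated, copy of the body fills them in.
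Hmadi and Liakopoulos~\cite{HL} made both statements quantitative, with polynomial tail bounds.
This note gives a short proof of their two theorems.

The first one concerns a single body; it is~\cite[Theorem~1.3]{HL}.

\begin{theorem}\label{th:projection}
Let $K\subseteq\R^n$ be an isotropic convex body, let $1\ls k<n$ and $\Delta=n-k+1$.
A Haar-distributed subspace $F\in G_{n,k}$ satisfies
\begin{equation}\label{eq:projection}
 \Pp\left\{r(P_FK)<\frac{c\sqrt n}{\tau}\,e^{-Ck/\Delta}\right\}\ls\tau^{-\Delta}\qquad(\tau\gr1),
\end{equation}
where $c,C>0$ are absolute constants.
\end{theorem}

When $n-k\gr\delta n$, the exponential factor is at least $e^{-C/\delta}$, so a typical projection contains a ball of radius $c_\delta\sqrt n$.
With two or more bodies this factor disappears for all $k$.
The next statement is the mixed rotation--projection theorem~\cite[Theorem~4.2]{HL}, and its case $k=n$ is~\cite[Theorem~1.5]{HL}.

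\begin{theorem}\label{th:rotation}
Let $m,n\gr2$ and $1\ls k\ls n$, and let $K_1,\ldots,K_m$ be isotropic convex bodies in $\R^n$.
Take $U_1=I_n$, and let $U_2,\ldots,U_m\in O(n)$ and $F\in G_{n,k}$ be independent and Haar-distributed.
Then $H=\conv(U_1K_1\cup\cdots\cup U_mK_m)$ satisfies
\begin{equation}\label{eq:rotation}
 \Pp\left\{r(P_FH)<\frac{c\sqrt n}{\tau}\right\}\ls\tau^{-(mn-k+1)}\qquad(\tau\gr1),
\end{equation}
where $c>0$ is an absolute constant.
For $k=n$ this says, in polar form, that
$$ \Pp\left\{R\left(\bigcap_{j=1}^mU_jK_j^\circ\right)>\frac{\tau}{c\sqrt n}\right\}\ls\tau^{-((m-1)n+1)}\qquad(\tau\gr1). $$
\end{theorem}

Both theorems follow by Markov's inequality from one moment bound, in which isotropy is replaced by a condition on the second moment.

\begin{theorem}\label{th:moment}
Let $m\gr1$, $1\ls k\ls n$ and $q=mn-k+1$.
Let $K_1,\ldots,K_m\subseteq\R^n$ be centered convex bodies of volume one with $\int_{K_j}|x|^2\,dx\ls nL^2$ for all $j$, where $L>0$.
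With $U_j$, $F$ and $H$ defined as in Theorem~$\ref{th:rotation}$,
\begin{equation}\label{eq:moment}
 \E\left(\frac{\sqrt n}{r(P_FH)}\right)^q\ls100^{mn}L^{k-1}.
\end{equation}
\end{theorem}

The proof in~\cite{HL} starts by intersecting each body with a Euclidean ball.
Paouris' deviation inequality~\cite{Paouris} and an integration of its tail show that the barycenter moves by an exponentially small amount.
A reverse H\"older inequality then allows this shift to be absorbed in a dilation.
Next, the Blaschke--Santal\'o inequality is turned into a tail bound for the radial function of the polar body.
This bound is transferred to the circumradius of a section by a dyadic decomposition, with a spherical cap estimate at each scale.

We keep the truncation, the Blaschke--Santal\'o inequality and the cap, and remove the other steps by means of two observations.
First, the barycenter $z$ of the truncated body $T$ need not be small.
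It is enough that $-z\in T$, and this is automatic once $T$ carries half of the volume.
Markov's inequality therefore does the work of Paouris' theorem.
Second, a single cap bounds a negative power of the inradius by a negative moment of the support function, for each fixed subspace and each choice of rotations.
The expectation of that moment is computed by Fubini's theorem, so there are no scales to sum over.

The second observation is the dual form of a classical idea.
Comparing a spherical integral with the contribution of one cap, and bounding a maximum of norms from below by their geometric mean, are the two steps of Szarek's volume ratio proof~\cite{Szarek} of Kashin's theorem; see also Szarek and Tomczak-Jaegermann~\cite{ST} and the account in Ball~\cite[Lecture~4]{Ball}.
Related passages from integrals to diameters of sections appear in Klartag~\cite{Klartag} and in Klartag and Vershynin~\cite{KV}.
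Our contribution is to notice that this argument, applied to the truncated bodies, gives the theorems of~\cite{HL} directly and with their exact exponents.

Like the original proof, ours uses the slicing theorem of Klartag and Lehec~\cite{KL}.
It enters only in the choice of an absolute $L$ in \eqref{eq:moment}.
Proposition~\ref{prop:slicing} shows that Theorems~\ref{th:projection} and~\ref{th:rotation} each imply the slicing theorem, so any proof of them must quote it or reprove it.

Section~\ref{section:2} fixes the notation and states the two quoted results.
The two lemmas are in Section~\ref{section:3}, and the three theorems are proved in Section~\ref{section:4}.
Section~\ref{section:5} is not needed for these proofs.
It recovers the lower inclusions of~\cite{HL} for Minkowski averages and explains the role of the isotropic constant.
The remaining results of~\cite{HL} are not treated here.

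\section{Notation and preliminary facts}\label{section:2}

Both volume and the Euclidean norm are written $|\cdot|$, and $\omega_n$ is the volume of the Euclidean unit ball $B_2^n$.
A subspace $F$ has unit ball $B_F$, unit sphere $S_F$ and orthogonal projection $P_F$.
The uniform probability measures on $S_F$ and $S^{n-1}$ are $\sigma_F$ and $\sigma$, and $G_{n,k}$ is the Grassmannian of $k$-dimensional subspaces of $\R^n$.
The letters $c,C,c_1,\ldots$ stand for positive absolute constants.

Let $D$ be a convex body in $F$ with the origin in its interior, and let $h_D(x)=\max_{y\in D}\langle x,y\rangle$ be its support function.
Its inradius and circumradius about the origin are
$$ r(D)=\min_{S_F}h_D,\qquad R(D)=\max_{S_F}h_D. $$
Thus $D\supseteq sB_F$ if and only if $r(D)\gr s$.
For a convex body $K\subseteq\R^n$ with the origin in its interior, $h_{P_FK}$ is the restriction of $h_K$ to $F$, and the polar body $K^\circ$ satisfies $R(K^\circ\cap F)=1/r(P_FK)$.

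A convex body is centered if its barycenter is $0$.
It is isotropic if it is centered, has volume one, and $\int_K\langle x,\theta\rangle^2dx$ has the same value $L_K^2$ for all $\theta\in S^{n-1}$.
In that case $\int_K|x|^2dx=nL_K^2$.

We quote two theorems.
The Blaschke--Santal\'o inequality (see~\cite{BGVV}) states that $|K||K^\circ|\ls\omega_n^2$ for every centered convex body $K\subseteq\R^n$.
In polar coordinates it reads
\begin{equation}\label{eq:santalo}
 \int_{S^{n-1}}h_K^{-n}\,d\sigma=\frac{|K^\circ|}{\omega_n}\ls\frac{\omega_n}{|K|}.
\end{equation}
The slicing theorem~\cite{KL} provides an absolute constant $L_0\gr1$ such that
\begin{equation}\label{eq:slicing}
 L_K\ls L_0
\end{equation}
for all isotropic convex bodies in all dimensions.
Short proofs of \eqref{eq:slicing} have recently been given by Klartag and Lehec~\cite{KL-note} and by Kipp and E.~Milman~\cite{KM}.

We also need two elementary facts.
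The ball $\sqrt nB_2^n$ has Gaussian measure at most one, and hence $\omega_n\ls(2\pi e/n)^{n/2}$.
If $F\in G_{n,k}$ is Haar-distributed and $f\gr0$ is continuous, then the uniqueness of the rotationally invariant probability measure on the sphere gives
\begin{equation}\label{eq:incidence}
 \E\int_{S_F}f\,d\sigma_F=\int_{S^{n-1}}f\,d\sigma.
\end{equation}

\section{Negative moments and the inradius}\label{section:3}

The first lemma says that \eqref{eq:santalo} survives a truncation, although the truncated body need not be centered.

\begin{lemma}\label{lem:truncation}
Let $K\subseteq\R^n$ be a centered convex body of volume one, and suppose that $T=K\cap RB_2^n$ has volume at least $1/2$.
Then
$$ \int_{S^{n-1}}h_T^{-n}\,d\sigma\ls2^{n+1}\omega_n. $$
\end{lemma}

\begin{proof}
Let $z$ be the barycenter of $T$.
Since $\int_Kx\,dx=0$ and $h_K\gr0$, every $\theta\in S^{n-1}$ satisfies
$$ |T|\,\langle-z,\theta\rangle=\int_{K\setminus T}\langle x,\theta\rangle\,dx\ls|K\setminus T|\,h_K(\theta)\ls|T|\,h_K(\theta). $$
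Hence $-z\in K$.
Also $|z|\ls R$, so $-z\in T$ and $T-z\subseteq T+T=2T$.
Applying \eqref{eq:santalo} to the centered body $T-z$, we get
$$ \int_{S^{n-1}}(2h_T)^{-n}\,d\sigma\ls\int_{S^{n-1}}h_{T-z}^{-n}\,d\sigma\ls\frac{\omega_n}{|T|}\ls2\omega_n. \qedhere $$
\end{proof}

The second lemma is Szarek's cap argument, written for support functions.

\begin{lemma}\label{lem:cap}
Let $F$ be a Euclidean space of dimension $k\gr1$, and let $D\subseteq RB_F$ be a convex body with the origin in its interior.
For every $p>0$,
$$ r(D)^{-(p-k+1)}\ls2^{p+k}R^{k-1}\int_{S_F}h_D^{-p}\,d\sigma_F. $$
\end{lemma}

\begin{proof}
Write $r=r(D)\ls R$ and choose $u\in S_F$ with $h_D(u)=r$.
Consider the cap
$$ \Gamma=\left\{\sqrt{1-|y|^2}\,u+y:\ y\in F,\ y\perp u,\ |y|\ls r/R\right\}\subseteq S_F. $$
By sublinearity, $h_D\ls r+R\cdot(r/R)=2r$ on $\Gamma$.
The cap projects orthogonally onto a $(k-1)$-dimensional ball of radius $r/R$, so its area is at least $\omega_{k-1}(r/R)^{k-1}$.
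The whole sphere has area $k\omega_k\ls2k\omega_{k-1}\ls2^k\omega_{k-1}$, because $B_2^k\subseteq B_2^{k-1}\times[-1,1]$.
Thus $\sigma_F(\Gamma)\gr2^{-k}(r/R)^{k-1}$; for $k=1$ this just says that $\sigma_F(\{u\})=1/2$.
It follows that
$$ \int_{S_F}h_D^{-p}\,d\sigma_F\gr2^{-k}(r/R)^{k-1}(2r)^{-p}. \qedhere $$
\end{proof}

\section{Random projections and independent rotations}\label{section:4}

\begin{proof}[Proof of Theorem~$\ref{th:moment}$]
Put $R=L\sqrt{2n}$ and $T_j=K_j\cap RB_2^n$.
Markov's inequality gives $|T_j|\gr1/2$.
The body
$$ D=P_F\conv(U_1T_1\cup\cdots\cup U_mT_m) $$
is contained in both $P_FH$ and $RB_F$, and for $\theta\in S_F$ we have
$$ h_D(\theta)^{mn}=\max_{j\ls m}h_{T_j}(U_j^*\theta)^{mn}\gr\prod_{j=1}^mh_{T_j}(U_j^*\theta)^n. $$
Lemma~\ref{lem:cap} with $p=mn$ therefore yields
$$ r(P_FH)^{-q}\ls r(D)^{-q}\ls2^{mn+k}R^{k-1}\int_{S_F}\prod_{j=1}^mh_{T_j}(U_j^*\theta)^{-n}\,d\sigma_F(\theta). $$
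For fixed $\theta$, the vectors $U_2^*\theta,\ldots,U_m^*\theta$ are independent and uniform on $S^{n-1}$.
Average first over these rotations, and then over $F$, using \eqref{eq:incidence} for the factor with $j=1$.
By Lemma~\ref{lem:truncation},
$$ \E\,r(P_FH)^{-q}\ls2^{mn+k}R^{k-1}\prod_{j=1}^m\int_{S^{n-1}}h_{T_j}^{-n}\,d\sigma\ls2^{mn+k}R^{k-1}\left(2^{n+1}\omega_n\right)^m. $$
Insert $R=L\sqrt{2n}$ and $\omega_n\ls(2\pi e/n)^{n/2}$, and multiply by $n^{q/2}$.
The powers of $n$ cancel because $q+k-1=mn$.
Since $k,m\ls mn$, what remains is at most
$$ 2^{2mn+k+m+(k-1)/2}(2\pi e)^{mn/2}L^{k-1}\ls\left(2^{9/2}\sqrt{2\pi e}\right)^{mn}L^{k-1}\ls100^{mn}L^{k-1}. \qedhere $$
\end{proof}

\begin{proof}[Proof of Theorems~$\ref{th:projection}$ and~$\ref{th:rotation}$]
By \eqref{eq:slicing}, Theorem~\ref{th:moment} applies to isotropic bodies with $L=L_0$.
The right-hand side of \eqref{eq:moment} is then $A^q$, where $A=100\,(100L_0)^{(k-1)/q}$, and Markov's inequality gives
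$$ \Pp\left\{r(P_FH)<\frac{\sqrt n}{A\tau}\right\}\ls\tau^{-q}. $$
If $m=1$, then $H=K_1$, $q=\Delta$ and $A\ls100\,e^{Ck/\Delta}$ with $C=\ln(100L_0)$.
This is \eqref{eq:projection}.
If $m\gr2$, then $q\gr n+1>k-1$, so $A\ls10^4L_0$.
This is \eqref{eq:rotation}, and its polar form follows from $H^\circ=\bigcap_jU_jK_j^\circ$.
\end{proof}

\section{Minkowski averages and the role of the isotropic constant}\label{section:5}

The dyadic argument is used once more in~\cite{HL}, for the lower inclusions in Theorems~1.6, 5.2 and~5.4 of that paper.
Lemma~\ref{lem:cap} replaces it there too.
Those inclusions follow from the next proposition with $D_j=K_j^\circ$; the use of the arithmetic-geometric mean inequality is taken from~\cite{HL}.
For $s>0$ we write $w_{-s}(D)=(\int_{S^{n-1}}h_D^{-s}\,d\sigma)^{-1/s}$.

\begin{proposition}\label{prop:averages}
Let $D_1,\ldots,D_m\subseteq\R^n$ be convex bodies with the origin in their interiors, and let $\lambda_1,\ldots,\lambda_m>0$ have sum one.
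Let $U_1,\ldots,U_m\in O(n)$ and $F\in G_{n,k}$ be independent and Haar-distributed, where $1\ls k\ls n$.
For $p\gr2k$ set
$$ \Delta=p-k+1,\qquad a=\prod_{j=1}^mw_{-p\lambda_j}(D_j)^{\lambda_j},\qquad b=\sum_{j=1}^m\lambda_jR(D_j). $$
For each $u\gr0$, the average $D=\sum_j\lambda_jU_j^*D_j$ satisfies
$$ r(P_FD)\gr\frac a8\left(\frac ab\right)^{(k-1)/\Delta}e^{-u/\Delta} $$
outside an event of probability at most $e^{-u}$.
\end{proposition}

\begin{proof}
We have $D\subseteq bB_2^n$ and $h_D(\theta)\gr\prod_jh_{D_j}(U_j\theta)^{\lambda_j}$.
By independence, $\E h_D(\theta)^{-p}\ls a^{-p}$ for each fixed $\theta\in S^{n-1}$.
Lemma~\ref{lem:cap} and $p+k\ls3\Delta$ give
$$ \E\,r(P_FD)^{-\Delta}\ls2^{p+k}b^{k-1}a^{-p}\ls(8/a)^\Delta(b/a)^{k-1}, $$
and Markov's inequality finishes the proof.
\end{proof}

We close by showing that \eqref{eq:slicing} cannot be avoided.
For this purpose only, we quote two further classical results: every isotropic convex body $K\subseteq\R^n$ satisfies $r(K)\gr L_K$, by Kannan, Lov\'asz and Simonovits~\cite{KLS}, and $|K^\circ|\gr c^n\omega_n^2$, by Bourgain and Milman~\cite{BM}.
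Neither depends on \eqref{eq:slicing}.

\begin{proposition}\label{prop:slicing}
Assume that Theorem~$\ref{th:projection}$ holds in all dimensions, or that Theorem~$\ref{th:rotation}$ holds in all dimensions for $m=2$ and $k=n$.
Then the isotropic constants of all convex bodies are bounded by an absolute constant.
\end{proposition}

\begin{proof}
Let $K\subseteq\R^n$ be isotropic.
We may assume that $n\gr2$ and $L_K\gr1$.
Define $a,b>0$ by $a^nb^{n-1}=1$ and $b=\sqrt{12}\,aL_K$.
Then
$$ W=aK\times b\,[-1/2,1/2]^{n-1}\subseteq\R^{2n-1} $$
is isotropic.
Moreover, $a=(\sqrt{12}L_K)^{-(n-1)/(2n-1)}\ls L_K^{-1/3}$, and hence $b\gr1$ and $aL_K\gr1/4$.
On the subspace $E=\R^n\times\{0\}$ we have $h_W=ah_K$.
We claim that either assumption gives
\begin{equation}\label{eq:converse}
 \sigma\left\{\theta\in S^{n-1}:ah_K(\theta)<\frac{c_1\sqrt n}{\tau}\right\}\ls\tau^{-n}\qquad(\tau\gr1)
\end{equation}
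with an absolute constant $c_1\in(0,1]$.

In the first case, take a Haar-distributed $F\in G_{2n-1,n}$, so that $k=\Delta=n$.
Almost surely $F\cap E$ is a line.
Let $\theta$ be one of its two unit vectors, chosen at random.
By rotational invariance $\theta$ is uniform on $S_E$, and $r(P_FW)\ls ah_K(\theta)$.
Thus \eqref{eq:converse} follows from \eqref{eq:projection} for $W$.

In the second case, take a Haar-distributed $U\in O(2n-1)$ and choose $\theta$ in the same way on the line $E\cap UE$.
Multiplying $U$ on the left and on the right by orthogonal maps preserving $E$ shows that $\theta$ and $U^*\theta$ are independent and uniform on $S_E$.
Since
$$ r\big(\conv(W\cup UW)\big)\ls a\max\{h_K(\theta),h_K(U^*\theta)\}, $$
estimate \eqref{eq:rotation} bounds the square of the left-hand side of \eqref{eq:converse} by $\tau^{-2n}$.
This proves the claim.

Now put $Y=c_1\sqrt n/(ah_K)$ on $S^{n-1}$.
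Since $h_K\gr L_K$, we have $Y\ls4\sqrt n$, and integration of \eqref{eq:converse} gives
$$ \int_{S^{n-1}}Y^n\,d\sigma\ls1+n\ln(4\sqrt n)\ls C^n. $$
On the other hand, the Bourgain--Milman inequality and $\omega_n\gr(2/\sqrt n)^n$ give
$$ \int_{S^{n-1}}Y^n\,d\sigma=\left(\frac{c_1\sqrt n}a\right)^n\frac{|K^\circ|}{\omega_n}\gr\left(\frac{c_2}a\right)^n. $$
Therefore $a\gr c_2/C$, and $L_K\ls a^{-3}\ls(C/c_2)^3$.
\end{proof}

\begin{thebibliography}{99}\footnotesize

\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in: Flavors of Geometry, MSRI Publ.\ \textbf{31}, Cambridge Univ.\ Press, 1997, 1--58.

\bibitem{BM} J.~Bourgain and V.~D.~Milman, \emph{New volume ratio properties for convex symmetric bodies in $\R^n$}, Invent.\ Math.\ \textbf{88} (1987), 319--340.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, Math.\ Surveys Monogr.\ \textbf{196}, Amer.\ Math.\ Soc., 2014.

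\bibitem{HL} A.~Hmadi and D.-M.~Liakopoulos, \emph{Negative moments of the support function and applications to isotropic convex bodies}, arXiv preprint, September 2026.

\bibitem{KLS} R.~Kannan, L.~Lov\'asz and M.~Simonovits, \emph{Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput.\ Geom.\ \textbf{13} (1995), 541--559.

\bibitem{KM} C.~Kipp and E.~Milman, \emph{A simple proof of the Slicing Theorem via Gaussian transport}, arXiv:2611.41211.

\bibitem{Klartag} B.~Klartag, \emph{A geometric inequality and a low $M$-estimate}, Proc.\ Amer.\ Math.\ Soc.\ \textbf{132} (2004), 2619--2628.

\bibitem{KL} B.~Klartag and J.~Lehec, \emph{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom.\ Funct.\ Anal.\ \textbf{35} (2025), 1147--1168.

\bibitem{KL-note} B.~Klartag and J.~Lehec, \emph{A note on slicing}, arXiv:2611.32328.

\bibitem{KV} B.~Klartag and R.~Vershynin, \emph{Small ball probability and Dvoretzky's theorem}, Israel J.\ Math.\ \textbf{157} (2007), 193--207.

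\bibitem{Paouris} G.~Paouris, \emph{Concentration of mass on convex bodies}, Geom.\ Funct.\ Anal.\ \textbf{16} (2006), 1021--1049.

\bibitem{Szarek} S.~J.~Szarek, \emph{On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$}, Bull.\ Acad.\ Polon.\ Sci.\ \textbf{26} (1978), 691--694.

\bibitem{ST} S.~J.~Szarek and N.~Tomczak-Jaegermann, \emph{On nearly Euclidean decomposition for some classes of Banach spaces}, Compositio Math.\ \textbf{40} (1980), 367--385.

\end{thebibliography}

\bigskip

\noindent {\bf Keywords:}
inradius, isotropic position, volume ratio, Blaschke--Santal\'o inequality, random subspaces and rotations.

\smallskip

\noindent {\bf 2020 Mathematics Subject Classification:}
Primary 52A23; Secondary 46B06, 52A40, 60D05.

\end{document}
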